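\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\rar}{\rightarrow}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{The exact violation of additivity of on-line decision complexity
for binary strings, in the limit of many parties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $k$ parties produce the bits of a binary string $z$ of length $n$
in turn, each seeing all earlier bits. We determine how large the sum of their
on-line decision complexities can be in terms of the Kolmogorov complexity
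$K(z)$, per bit and in the limit where first $n$ and then $k$ tends to infinity.
The answer is an explicit function $\varphi$ of $K(z)/n$. In this limit the sum
exceeds $K(z)$ by at most $n\log(1+1/\sqrt2)$, it is at most
$\pi\sqrt{2nK(z)/(3\ln 2)}$, and it can reach $n$ only if
$K(z)\geq n\log(2/\sqrt e)$. All three constants are optimal. The last one is
also the infimum, over all $k$, of the effective dimensions that occur in
Muchnik's paradox with $k$ gamblers. The same function $\varphi$ gives the best
worst-case logarithmic loss per bit, on strings of a given complexity rate, of
predictors with lower semicomputable conditional probabilities.
\end{abstract}

\section{Introduction}

On-line decision complexity measures the information needed to answer a
sequence of questions when each answer is due before the next question
arrives~\cite{CSVV}. It can be used to divide the information in interacting
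time series among the separate series. Let $k$ parties produce the bits of an
$n$-bit string $z$ in turn, and let $D_k(z)$ be the sum of their on-line
complexities. The corresponding Shannon entropies add up exactly to the entropy
of the whole. Bauwens~\cite{B09} showed that $D_2(z)$ can exceed $K(z)$ by a term
linear in $n$. This raises the question which law takes the place of additivity.

The closest earlier work is~\cite{B14}. There the worst-case value of
$(D_2(z)-K(z))/n$ is shown to be asymptotically at least $\frac12\log\frac32$
and less than $\frac12$. It is also shown that for every $k$ there are strings of
small positive complexity rate for which $D_k(z)$ is almost $kK(z)$. The violation
is related to Muchnik's paradox~\cite{Muchnik}: a non-random sequence can look
random both to a gambler who bets on the even bits and to one who bets on the odd
bits. Barmpalias and Liu~\cite{BL} placed the least effective dimension of such a
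sequence between $\frac12$ and $\log\sqrt3$. For space-bounded complexity,
additivity does hold~\cite{BM}. For $k$ parties without resource bounds, the
evident upper bound is $\min\{n,kK(z)\}+O(k\log n)$. It leaves open whether, for
large $k$, a string with $K(z)\leq n/100$ can be incompressible for every party.

Here the law is determined in the limit of many parties. For an explicit concave
function $\varphi$, and for every $k$,
$$
D_k(z)\leq n\,\varphi\big(K(z)/n\big)+O(k\log n).
$$
This holds for any division of the positions among the parties. As
$k\rar\infty$, every point of the curve $\varphi$ is approached. Three features of
the curve have closed forms.
\begin{itemize}
\item The largest violation per bit tends to $\log(1+1/\sqrt2)=0.7715\ldots$ as
$k\rar\infty$.
\item $D_k(z)\leq\pi\sqrt{2nK(z)/(3\ln2)}+O(k\log n)$, and no smaller constant
works for all $k$.
\item A sequence that looks random to each of $k$ gamblers betting in turn has
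effective dimension at least $\log(2/\sqrt e)=0.2786\ldots$, however large $k$ is.
No larger constant works for all $k$.
\end{itemize}
The exact curve for a fixed $k$, in particular for $k=2$, is not determined here.

The upper bound comes from a result on sequence prediction. Solomonoff's
predictor has logarithmic loss at most $K(z)+O(1)$, but its conditional
probabilities cannot be approximated from below; see~\cite{Sterkenburg}. If this is
required, then the best loss per bit on the strings with $K(z)\leq\delta n$ turns
out to be $\varphi(\delta)$. The same method addresses a question left open
in~\cite[Section~3]{B09}: how far can the conditional complexities of the separate
answers, added together, exceed the on-line complexity? For $n$ answers of average
complexity about $m$, and with $m$ given, the excess is at most $n\log m+O(n)$,
and it can be $(n-1)\log m-O(n)$.

\section{Definitions and notation}

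Background on Kolmogorov complexity can be found in~\cite{LV}. The natural numbers
are denoted by $\omega$ and the binary strings of length $n$ by $2^n$. For a
sequence $z$, $l(z)$ is its length and $z^t=z_1\ldots z_t$. The letter $\alpha$
denotes an infinite binary sequence, and $\log$ has base $2$. A real function is
\emph{enumerable} if it is lower semicomputable. A computable real is always
specified by a program for it.

Fix a universal interpreter $\Phi(\tau|\cdot)$ whose halting programs $\tau$ form a
prefix-free set for each condition, and let $K(\cdot|\cdot)$ be the corresponding
complexity. The coding theorem states that $K(a|Z)\leq-\log\mu(a|Z)+O(1)$ for
every enumerable $\mu\geq0$ with $\sum_a\mu(a|Z)\leq1$ for all $Z$. The effective
Hausdorff and packing dimensions $\dim\alpha$ and $\operatorname{Dim}\alpha$ are
the lower and upper limits of $K(\alpha^n)/n$.

A \emph{task} $T=(Q_1\rar A_1;\ldots;Q_n\rar A_n)$ is a list of questions and
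answers, which are finite objects. As in~\cite{B09}, its \emph{on-line decision
complexity} is
$$
K(T|Z)=\min\{l(\tau):\Phi(\tau|Q^i,Z)=A_i\text{ for all }i\leq n\}.
$$
For $z\in2^n$ and $S=\{s_1<\dots<s_r\}\subseteq\{1,\ldots,n\}$, let
\begin{eqnarray*}
K_S(z)&=&K(z^{s_1-1}\rar z_{s_1};\ldots;z^{s_r-1}\rar z_{s_r}),\\
D_k(z)&=&\sum_{i=1}^kK_{\{t\leq n\,:\,t\equiv i\bmod k\}}(z).
\end{eqnarray*}
A program can recompute its earlier answers, so $D_2$ is the sum studied
in~\cite{B09}, up to $O(1)$.

A \emph{predictor} is a function $P(b|v)\geq0$ of a bit $b$ and a string $v$ such
that $P(0|v)+P(1|v)\leq1$. Its \emph{loss} on $z\in2^n$ is
$$
L_P(z)=-\sum_{t\leq n}\log P(z_t|z^{t-1}).
$$

Fix $k$ and $i\leq k$. An \emph{$i$-semimeasure} is a function $M$ from strings to
$[0,1]$ such that $M(v0)+M(v1)\leq M(v)$ if $l(v)+1\equiv i\bmod k$, and
$M(v0)=M(v1)=M(v)$ otherwise. There is an enumerable $i$-semimeasure $M_i$ that
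dominates every enumerable $i$-semimeasure up to a constant factor~\cite{CSVV}; it
is a weighted sum of all of them. A sequence $\alpha$ is \emph{on-line random for
party $i$} if $2^{n/k}M_i(\alpha^n)$ is bounded. Equivalently, every enumerable
supermartingale that bets only at the positions $i\bmod k$ is bounded on $\alpha$.

For $\gamma>0$, let $q=q_\gamma$ be the median of the beta distribution with
parameters $\gamma$ and $\gamma+1$:
$$
G(p)=\int_0^p\gamma s^{\gamma-1}(1-s)^\gamma\,ds,\qquad G(q)=\tfrac12G(1).
$$
Define
\begin{equation}\label{eq:phi}
\rho=2q^\gamma,\qquad h(\gamma)=-\log\rho,\qquad
\varphi(\delta)=\inf_{\gamma>0}\frac{\delta+h(\gamma)}{\gamma}\quad(\delta\geq0).
\end{equation}
Since $G$ is strictly increasing, $q$ and $h$ are computable, and hence continuous,
functions of $\gamma$. Finally, let $\delta^*=\log(2/\sqrt e)$.

\section{Main result and proof tactic}

\begin{theorem}\label{th:upper}
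\begin{enumerate}[(a)]
\item For every rational $\gamma>0$ there is a predictor $P_\gamma$, enumerable
uniformly in $\gamma$, such that for all $n$ and all $z\in2^n$:
$$
L_{P_\gamma}(z)\leq\frac{K(z)+n\,h(\gamma)}{\gamma}.
$$
\item For all $n\geq2$, all $z\in2^n$ and all partitions $S_1,\ldots,S_k$ of
$\{1,\ldots,n\}$:
$$
\sum_{i\leq k}K_{S_i}(z)\leq n\,\varphi\big(K(z)/n\big)+O(k\log n).
$$
The implicit constant depends only on $\Phi$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:lower}
Let $k\geq2$ and $\varepsilon_k=(2\log k+5)/k$.
\begin{enumerate}[(a)]
\item For every computable $\delta\in[0,1]$ there is an $\alpha$ such that for all
$n$:
$$
K(\alpha^n)\leq(\delta+\varepsilon_k)n+O(1),\qquad
D_k(\alpha^n)\geq\varphi(\delta)n-O(1),
$$
and $L_P(\alpha^n)\geq\varphi(\delta)n-O(1)$ for every enumerable predictor $P$.
If $\varphi(\delta)=1$, then $\alpha$ is on-line random for all $k$ parties.
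\item There is an $\alpha$ such that
$D_k(\alpha^n)-K(\alpha^n)\geq(h(1)-\varepsilon_k)n-O(1)$ for all $n$.
\end{enumerate}
The $O(1)$ terms may depend on $k$, $\delta$ and $P$.
\end{theorem}

\noindent
The statements in the introduction are derived from these theorems in
Corollary~\ref{cor:constants}, except for the last one, which concerns answers of
arbitrary size.

\begin{proposition}\label{prop:chain}
Let $m\geq2$ and $n\geq1$ be integers. Every task $T$ with $n$ questions satisfies
$$
\sum_{i\leq n}K(A_i|Q^i,A^{i-1},m)\leq\Big(1+\frac1m\Big)K(T|m)+n\log m+O(n).
$$
For some such task, $K(T|m)=O(mn)$ and the sum is at least
$K(T|m)+(n-1)\log m-O(n)$. The implicit constants do not depend on $m$.
\end{proposition}

The usual proof of additivity divides the weight of the programs that continue
with a bit $b$ by the weight of all programs that are still correct. This quotient
is not enumerable. In~\cite[Lemma~4.4]{B09} the logarithm of the denominator is
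therefore supplied as extra information at each step. Here it is not supplied.
Each program travels down the binary tree as a packet, and the packet grows
whenever it passes an edge that has received little probability so far.

This leads to a problem about a single node. The node receives packets, each
addressed to one of its two children. It keeps numbers $p_0,p_1$ with
$p_0+p_1\leq1$, which it may only increase. A packet sent to child $b$ is
multiplied by $p_b^{-\gamma}$, and each child can hold a total of $1$. How much can
the node accept? The answer is $\rho$. Lemma~\ref{lem:node} gives a rule that
achieves it, and Lemma~\ref{lem:potential} gives the matching potential function
for the opponent. Both can be iterated along a tree without loss, which is why the
two theorems meet.

For the lower bound, the potential is used in a game on blocks of $k$ bits. Within
a block each party moves only once, so together the parties behave like a single
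predictor. Blocks are concatenated by keeping an upper bound on each on-line
semimeasure, as in~\cite{Muchnik,B14}. To reach a prescribed point of the curve,
$\gamma$ is adjusted after each block, in the spirit of Blackwell's approachability
theorem~\cite{Blackwell}.

\section{Proof}

The proof starts with some identities. Let
$$
F(p)=\int_0^p\gamma s^\gamma(1-s)^{\gamma-1}ds,\qquad
c=F(1)=G(1)=\frac{\Gamma(1+\gamma)^2}{\Gamma(1+2\gamma)}.
$$
Differentiation shows that $G(p)=F(p)+p^\gamma(1-p)^\gamma$, and the substitution
$s\mapsto1-s$ shows that $G(p)=c-F(1-p)$. Together with $G(q)=c/2$ this gives:
\begin{eqnarray}
c-F(p)-F(1-p)&=&p^\gamma(1-p)^\gamma,\label{eq:boundary}\\
c-2F(q)&=&\rho(1-q)^\gamma.\label{eq:start}
\end{eqnarray}

\begin{lemma}\label{lem:h}
Let $\kappa=\pi^2/(6\ln2)$.
\begin{enumerate}[(a)]
\item $q<\frac12$ and $h(\gamma)>0$. Moreover, $h(1)=\log(1+1/\sqrt2)$.
\item $h(\gamma)\leq\kappa\gamma^2$, and $h(\gamma)/\gamma^2\rar\kappa$ as
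$\gamma\rar0$.
\item $\gamma-h(\gamma)\leq\delta^*$, and $\gamma-h(\gamma)\rar\delta^*$ as
$\gamma\rar\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:boundary}, $G(\frac12)=(c+4^{-\gamma})/2>G(q)$, so $q<\frac12$.
The function
$$
G(p)/p^\gamma=\int_0^1\gamma t^{\gamma-1}(1-pt)^\gamma dt
$$
is strictly decreasing and lies between $(1-p)^\gamma$ and $1$. Its values at $q$
and at $1$ are $c/\rho$ and $c$. Therefore
\begin{equation}\label{eq:rho}
\rho<1,\qquad(1-q)^\gamma\leq c/\rho\leq1.
\end{equation}
For $\gamma=1$ we have $q-q^2/2=1/4$, so $q=1-1/\sqrt2$ and $1/\rho=1+1/\sqrt2$.

(b) The Weierstrass product for $\Gamma$ gives
$$
\frac1c=\prod_{j\geq1}\frac{(1+\gamma/j)^2}{1+2\gamma/j}
=\prod_{j\geq1}\Big(1+\frac{\gamma^2}{j^2+2\gamma j}\Big).
$$
Hence $-\log c\leq\kappa\gamma^2$, and the ratio of the two sides tends to $1$ as
$\gamma\rar0$. By \eqref{eq:rho},
$-\log c+\gamma\log(1-q)\leq h(\gamma)\leq-\log c$ and $q<2^{-1/\gamma}$. This
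proves (b).

(c) Let $u=\gamma\ln\frac1{2q}$, so that $\gamma-h(\gamma)=1-u\log e$. Substituting
$s=\frac12e^{-t/\gamma}$ in $G(\frac12)-G(q)=4^{-\gamma}/2$ gives
$$
\int_0^u\Big(1-\big(1-e^{-t/\gamma}\big)^2\Big)^\gamma dt=\frac12.
$$
The integrand lies in $[0,1]$, so $u\geq\frac12$. As $\gamma\rar\infty$ it tends to
$1$ uniformly for $t\in[0,1]$, so $u\rar\frac12$.
\end{proof}

\noindent
The next two lemmas are used for the upper bound. A \emph{packet} has a size
$a>0$, which is a computable real, and a direction $b\in\{0,1\}$. Let
$R=\rho(1-q)^\gamma$.

\begin{lemma}\label{lem:node}
There is a rule, computable from $\gamma$, that processes packets one at a time
and has the following properties.
\begin{enumerate}[(a)]
\item It maintains positive, non-decreasing numbers $p_0,p_1$ with $p_0+p_1\leq1$.
\item A packet of size $a$ and direction $b$ gets a new size of at least
$\rho\,a\,p_b^{-\gamma}$, where $p_b$ is taken after the packet has been processed.
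\item If the old sizes have sum at most $R$, then for each $b$ the new sizes of the
packets with direction $b$ have sum at most $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $p_0=p_1=q$. For a packet of size $a$ and direction $b$, define $p'$ and
the \emph{remainder} $a'\geq0$ by
$$
F(p')=\min\{F(p_b)+a,\;F(1-p_{1-b})\},\qquad a'=a-F(p')+F(p_b).
$$
The packet gets the new size
$$
\rho\,\big[(1-p_b)^\gamma-(1-p')^\gamma+a'/(p')^\gamma\big],
$$
and $p_b$ is replaced by $p'$. These operations are computable, and (a) holds
because $q<\frac12$. Property (b) follows from
$$
F(p')-F(p_b)\leq(p')^\gamma\int_{p_b}^{p'}\gamma(1-s)^{\gamma-1}ds
=(p')^\gamma\big[(1-p_b)^\gamma-(1-p')^\gamma\big].
$$

For (c), consider any moment, and let $r$ be the sum of all remainders so far. A
remainder is positive only if $p_0+p_1=1$ after the update, and from then on $p_0$
and $p_1$ do not change. So the new sizes in direction $b$ have sum at most
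\begin{equation}\label{eq:out}
\rho\,\big[(1-q)^\gamma-(1-p_b)^\gamma+r/p_b^\gamma\big].
\end{equation}
If $r=0$, this is at most $R$. Suppose $r>0$, so that $p_0+p_1=1$. The old sizes
have sum $F(p_0)+F(p_1)-2F(q)+r$, and $R=c-2F(q)$ by \eqref{eq:start}. With
\eqref{eq:boundary} this gives
$$
r\leq c-F(p_0)-F(p_1)=p_b^\gamma(1-p_b)^\gamma.
$$
Again \eqref{eq:out} is at most $R$.
\end{proof}

\noindent
The following is a case of the on-line coding theorem of~\cite{CSVV}. A proof is
included because the bound must be uniform in $S$.

\begin{lemma}\label{lem:coding}
Let the predictors $P_\gamma$ be enumerable uniformly in the rational $\gamma$. If
$N$ is an integer with $N\geq1-\sum_{t\in S}\log P_\gamma(z_t|z^{t-1})$, then
$$
K_S(z)\leq N+K(\gamma,N)+O(1).
$$
\end{lemma}

\begin{proof}
Approximate $P_\gamma$ from below by non-negative rational functions of finite
support. For a list $H=(v_1,b_1,\ldots,v_r,b_r)$, let $W(H)$ be the current
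approximation of $\prod_jP_\gamma(b_j|v_j)$. We enumerate sets $B(H)$ of $N$-bit
strings such that $|B(H)|=\lfloor2^NW(H)\rfloor$, and such that for each $v$ the
sets $B(H,v,0)$ and $B(H,v,1)$ are disjoint subsets of $B(H)$. At stage $s$ the
lists with $r\leq s$ are updated, shorter lists first. There are always enough
strings to add, because
$\lfloor x\rfloor+\lfloor y\rfloor\leq\lfloor x+y\rfloor$.

A program consists of a shortest description of $(\gamma,N)$ followed by a string
$\tau\in2^N$. On questions $v_1,\ldots,v_r$ it finds, for $j=1,\ldots,r$ in turn,
the bit $b_j$ with $\tau\in B(v_1,b_1,\ldots,v_j,b_j)$, and it outputs $b_r$. For
the list $H$ of questions and answers that defines $K_S(z)$, the limit of $2^NW(H)$
is at least $2$. So $B(H)$ is eventually non-empty, and any of its elements solves
the task.
\end{proof}

\noindent
The next three lemmas are used for the lower bound. Call a pair $p=(p_0,p_1)$ of
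numbers $p_b\geq q$ \emph{legal} if $\min\{p_0,p_1\}=q$ or $p_0+p_1\leq1$.

\begin{lemma}\label{lem:potential}
There is a function $V(a;p)\geq0$, defined for $a=(a_0,a_1)\in[0,\infty)^2$ and
legal $p$, with the following properties.
\begin{enumerate}[(a)]
\item $V$ is non-decreasing in $a$ and non-increasing in $p$.
\item $V(a;(q,q))=q^\gamma(a_0+a_1)$.
\item For all $a$ and $p$ there is a bit $b$ such that decreasing $a_b$ by any
$\Delta\in[0,a_b]$ decreases $V(a;p)$ by at least $p_b^\gamma\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\mu,x\in[0,1]$ let
$$
g(\mu,x)=\min_{x\leq s\leq1}\big[F(s)+\mu(1-s)^\gamma\big].
$$
This is non-decreasing in $x$. The derivative of the bracket with respect to $s$ is
$\gamma(1-s)^{\gamma-1}(s^\gamma-\mu)$. Therefore
\begin{equation}\label{eq:g}
g(q^\gamma,x)\geq G(q)=c/2,\qquad
g(\mu,x)=F(x)+\mu(1-x)^\gamma\quad\text{if }\mu\leq x^\gamma.
\end{equation}
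If $\min\{p_0,p_1\}=q$, let $\cM(p)=\{(q^\gamma,q^\gamma)\}$. For the other legal
$p$, let
$$
\cM(p)=\big\{(\mu_0,\mu_1)\in[0,1]^2:g(\mu_0,p_0)+g(\mu_1,p_1)\geq c\big\}.
$$
These sets are compact. By \eqref{eq:g} they all contain $(q^\gamma,q^\gamma)$, and
so they grow with $p$. Hence
$$
V(a;p)=\min_{\mu\in\cM(p)}(\mu_0a_0+\mu_1a_1)
$$
satisfies (a) and (b).

For (c) it suffices to find a minimizer $\mu$ and a bit $b$ with
$\mu_b\geq p_b^\gamma$, since the same $\mu$ can be used after the decrease. If
$p_b=q$ for some $b$, take this $b$. Otherwise $p_0+p_1\leq1$, and we may assume
that some minimizer $\mu$ lies in the box $[0,p_0^\gamma]\times[0,p_1^\gamma]$. By
\eqref{eq:g}, a point of this box belongs to $\cM(p)$ exactly when
\begin{equation}\label{eq:line}
\mu_0(1-p_0)^\gamma+\mu_1(1-p_1)^\gamma\geq c-F(p_0)-F(p_1).
\end{equation}
Move $\mu$ along the line on which the left side is constant, in a direction in
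which $\mu_0a_0+\mu_1a_1$ does not increase, until it is on the boundary of the
box. It is still a minimizer. Now for some $b$, either $\mu_b=p_b^\gamma$ or
$\mu_{1-b}=0$. In the second case \eqref{eq:line} and \eqref{eq:boundary} give
$$
\mu_b(1-p_b)^\gamma\geq c-F(p_b)-F(1-p_b)=p_b^\gamma(1-p_b)^\gamma.
$$
Since $p_b<1$, we have $\mu_b\geq p_b^\gamma$ in both cases.
\end{proof}

\noindent
Consider the following game with parameters $k\geq2$ and $\gamma$. Let
$\lambda=2^{1/(\gamma k)}$. Every non-empty string $u$ with $l(u)\leq k$ has a
\emph{level} $p_u$, initially $q$. In each round Alice chooses a string $y\in2^k$
and pays
$$
(p_{y^1}p_{y^2}\cdots p_{y^k})^\gamma.
$$
Then Bob chooses an $i\leq k$ and multiplies $p_{y^i}$ by $\lambda$. The game ends
when some pair $(p_{u0},p_{u1})$ is not legal.

\begin{lemma}\label{lem:game}
From $k$ and a computable $\gamma>0$ one can compute a strategy for Alice with
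which every play ends, and with which her total payment is less than
$\frac92k^2\rho^k$.
\end{lemma}

\begin{proof}
We first show that such a strategy exists. Let $N=4k^2$. For $y\in2^k$, let $Y(y)$
be $N$ minus the number of times that $y$ has been chosen. For shorter strings let
$$
Y(u)=V\big((Y(u0),Y(u1));(p_{u0},p_{u1})\big).
$$
Initially the value at the root is $N\rho^k$, by Lemma~\ref{lem:potential}(b).

Alice finds $y$ by starting at the root and following the bits given by
Lemma~\ref{lem:potential}(c). Her choice decreases $Y(y)$ by $1$. By induction from
$y$ towards the root, it decreases the value at the root by at least her payment.
A move of Bob that does not end the game does not increase this value. So as long
as no string has been chosen more than $N$ times, all values are non-negative and
the total payment is at most $N\rho^k$.

Suppose that during this period a string is chosen for the $r$-th time. After each
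earlier choice of it, Bob raised the level of one of its prefixes. So the present
payment is at least
$$
q^{\gamma k}\lambda^{\gamma(r-1)}=(\rho/2)^k\,2^{(r-1)/k}.
$$
It is also at most $N\rho^k$. Since $\log N=2+2\log k\leq2k$, it follows that
$$
r\leq1+k^2+k\log N\leq1+3k^2<N.
$$
Hence no string is ever chosen $N$ times. Every play ends within $N2^k$ rounds,
with total payment at most $4k^2\rho^k$.

A strategy with which every play ends is a finite tree. To confirm that a given
finite tree is as required, it suffices to confirm that every branch reaches a
position in which two sibling levels have both been raised and have sum greater
than $1$, and that the payments along the branch have sum less than
$\frac92k^2\rho^k$. These are finitely many strict inequalities between computable
reals. So a search through all finite trees finds a suitable one.
\end{proof}

\begin{lemma}\label{lem:block}
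Given a string $w$ whose length is a multiple of $k$, and positive computable reals
$\gamma,\beta_1,\ldots,\beta_k$, one can enumerate a finite non-empty list of
\emph{proposals} $(y,t_1,\ldots,t_k)$, with $y\in2^k$ and computable $t_i\geq q$,
such that:
\begin{enumerate}[(a)]
\item the sum of $(t_1\cdots t_k)^\gamma$ over all proposals is at most
$9k^2\rho^k$;
\item if $M_i(w)\leq\beta_i$ for all $i$, then the last proposal satisfies
$M_i(wy)\leq t_i\beta_i$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let Alice use the strategy of Lemma~\ref{lem:game}. When she chooses $y$, enumerate
the proposal with $t_i=\lambda p_{y^i}$. Then wait until $M_i(wy)>t_i\beta_i$ is
discovered for some $i$, and let Bob choose this $i$. Stop if the game ends. Since
$\lambda^{\gamma k}=2$, the number $(t_1\cdots t_k)^\gamma$ is twice Alice's
payment. This gives (a).

Assume that $M_i(w)\leq\beta_i$ for all $i$. Party $i$ moves only once in the
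block, so $M_i(wy)=M_i(wy^i)$. Hence every level $p_u$ that has been raised
satisfies $p_u<M_i(wu)/\beta_i$, where $i=l(u)$. If $l(v)=i-1$ and both $p_{v0}$
and $p_{v1}$ have been raised, then
$$
p_{v0}+p_{v1}<\frac{M_i(wv0)+M_i(wv1)}{\beta_i}
\leq\frac{M_i(wv)}{\beta_i}=\frac{M_i(w)}{\beta_i}\leq1.
$$
So the game does not end. It would end if Bob always replied, and therefore the
procedure waits forever after some proposal. This gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
(a) Place a copy of the rule of Lemma~\ref{lem:node} at every binary string $v$.
Run all programs with the empty condition. When a program $\tau$ halts with output
$z\in2^n$, create a packet of size $R\,2^{-l(\tau)}$ at the root. For
$t=1,\ldots,n$, let the node $z^{t-1}$ process it with direction $z_t$ and pass it,
with its new size, to $z^t$. Let $P_\gamma(b|v)$ be the limit of $p_b$ at the node
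$v$. This is a predictor, and it is enumerable uniformly in $\gamma$.

By Kraft's inequality the root receives a total size of at most $R$. By
Lemma~\ref{lem:node}(c) and induction, so does every node. The packet of a shortest
program for $z$ arrives at $z$, so Lemma~\ref{lem:node}(b) gives
$$
R\,2^{-K(z)}\rho^n\prod_{t\leq n}P_\gamma(z_t|z^{t-1})^{-\gamma}\leq R.
$$
Taking logarithms proves (a).

(b) Let $\delta=K(z)/n$, so that $1/n\leq\delta\leq O(1)$, and let
$f(\gamma)=(\delta+h(\gamma))/\gamma$. By Lemma~\ref{lem:h}, $f(\gamma)\geq1$ for
$\gamma\leq1/n$, $f(\gamma)\geq1-1/n$ for $\gamma\geq n$, and
$f(n)\leq1+O(1/n)$. So the minimum of $f$ on $[1/n,n]$ is at most
$\varphi(\delta)+O(1/n)$. The minimum of a computable function on a compact
interval can be approximated effectively. Hence from $n$ and $K(z)$ we can compute
a rational $\gamma$ with $f(\gamma)\leq\varphi(\delta)+O(1/n)$.

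For this $\gamma$ we have $K(\gamma)=O(\log n)$ and, by (a),
$L_{P_\gamma}(z)\leq n\varphi(\delta)+O(1)=O(n)$. Lemma~\ref{lem:coding} gives
$$
K_{S_i}(z)\leq-\sum_{t\in S_i}\log P_\gamma(z_t|z^{t-1})+O(\log n).
$$
Summing over $i$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
For $z\in2^n$ let $X(z)=-\sum_{i\leq k}\log M_i(z)$. Each of the following
functions of $z$ is an enumerable $i$-semimeasure:
\begin{itemize}
\item the sum of $2^{-l(\tau)}$ over the programs $\tau$ that solve the task of
party $i$ on $z$, taken to be $1$ if $n<i$ (at the first turn of the party, use
Kraft's inequality);
\item the product of $P(z_t|z^{t-1})$ over $t\equiv i\bmod k$, for an enumerable
predictor $P$.
\end{itemize}
They are dominated by $M_i$. Including the case $P=\frac12$, we obtain:
\begin{equation}\label{eq:X}
D_k(z)\geq X(z)-O(1),\qquad L_P(z)\geq X(z)-O(1),\qquad
M_i(z)\geq2^{-n/k-O(1)}.
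\end{equation}

\medskip\noindent
\emph{Concatenating blocks.} Start with $w$ empty and $\beta_1=\dots=\beta_k=1$. In
step $j$, apply Lemma~\ref{lem:block} with a parameter $\gamma_j$ that is computed
from the proposals selected so far, by a rule given below. Select a proposal,
replace $w$ by $wy$, and replace each $\beta_i$ by $t_i\beta_i$. The possible finite
sequences of selections form an enumerable tree.

Let $C=\log(9k^2)$. To each proposal of step $j$ assign the numbers
\begin{equation}\label{eq:sd}
s_j=-\log(t_1\cdots t_k),\qquad d_j=\gamma_js_j-k\,h(\gamma_j)+C.
\end{equation}
Thus $2^{-d_j}=(t_1\cdots t_k)^{\gamma_j}/(9k^2\rho^k)$, with $\rho$ taken for
$\gamma_j$. By Lemma~\ref{lem:block}(a), these numbers have sum at most $1$ over
each list. Since also $t_i^{\gamma_j}\geq\rho/2$, we have
\begin{equation}\label{eq:drange}
0\leq d_j\leq k+C.
\end{equation}
Give a sequence of $J$ selections the weight $2^{-d_1-\dots-d_J}/(J(J+1))$, and add
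this weight to the string $w$ that it produces. This defines an enumerable function
on strings with sum at most $1$.

Let $\alpha$ be obtained by always selecting the last proposal. From now on $s_j$
and $d_j$ refer to these selections. By Lemma~\ref{lem:block}(b), the inequalities
$M_i(w)\leq\beta_i$ hold after every step. Together with the coding theorem, this
gives:
\begin{equation}\label{eq:sums}
X(\alpha^{Jk})\geq\sum_{j\leq J}s_j,\qquad
K(\alpha^{Jk})\leq\sum_{j\leq J}d_j+O(\log(J+1)).
\end{equation}
It suffices to consider lengths $n=Jk$, because adding fewer than $k$ bits does not
decrease $X$ and changes $K$ by $O(1)$. Since $C+1<k\varepsilon_k$, the logarithmic
terms below are absorbed in $\varepsilon_kn+O(1)$.

\medskip\noindent
\emph{Part (b).} Take $\gamma_j=1$ for all $j$. Then $s_j-d_j=k\,h(1)-C$, and the
claim follows from \eqref{eq:sums} and \eqref{eq:X}.

\medskip\noindent
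\emph{Part (a).} Let $\Lambda=k+C$, and use the rule
$$
e_j=k\delta+C-d_j,\qquad\gamma_1=1,\qquad
\frac1{\gamma_{j+1}}=\frac1{\gamma_j}\Big(1-\frac{e_j}{\Lambda^2}\Big).
$$
By \eqref{eq:drange}, $|e_j|\leq\Lambda$ on every branch of the tree. So
$|e_j|/\Lambda^2\leq\frac12$, and all $\gamma_j$ are positive and computable.

By \eqref{eq:phi}, $h(\gamma_j)\geq\gamma_j\varphi(\delta)-\delta$. Hence
\eqref{eq:sd} gives
$$
s_j\geq k\varphi(\delta)-\frac{e_j}{\gamma_j}
=k\varphi(\delta)-\Lambda^2\Big(\frac1{\gamma_j}-\frac1{\gamma_{j+1}}\Big).
$$
Summing over $j\leq J$ and using \eqref{eq:sums}:
\begin{equation}\label{eq:telescope}
X(\alpha^{Jk})\geq Jk\,\varphi(\delta)-\Lambda^2+\Lambda^2/\gamma_{J+1}.
\end{equation}
With \eqref{eq:X} this proves the bounds on $D_k$ and $L_P$. If
$\varphi(\delta)=1$, it shows that the product of the $k$ numbers
$2^{n/k}M_i(\alpha^n)$ is bounded. By \eqref{eq:X} each of them is bounded away from
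zero. So each of them is bounded, and $\alpha$ is on-line random for every party.

It remains to bound $K$. By \eqref{eq:X}, $X(\alpha^{Jk})\leq Jk+O(1)$, so
\eqref{eq:telescope} implies $1/\gamma_{J+1}=O(J)$. On the other hand,
$\ln(1-x)\geq-x-x^2$ for $|x|\leq\frac12$, and $e_j^2\leq\Lambda^2$. Therefore
$$
\ln\frac1{\gamma_{J+1}}\geq-\frac1{\Lambda^2}\Big(J+\sum_{j\leq J}e_j\Big).
$$
It follows that $\sum_{j\leq J}e_j\geq-J-O(\log(J+1))$, that is,
$$
\sum_{j\leq J}d_j\leq J(k\delta+C+1)+O(\log(J+1)).
$$
Now \eqref{eq:sums} gives $K(\alpha^n)\leq(\delta+\varepsilon_k)n+O(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
The upper bound uses packets with a simpler rule. Let $\gamma=m/(m+1)$. Every
possible history $(Q^i,A^i)$ with $i\geq1$ has a counter $\sigma(Q^i,A^i)$,
initially $0$. Every program $\tau$ has size $2^{-l(\tau)}$ at the empty history.
Suppose that $\tau$ has received a size $a$ at $(Q^{i-1},A^{i-1})$ and that
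$\Phi(\tau|Q^i,m)=A_i$ has been discovered. Then add $a$, once, to
$\sigma(Q^i,A^i)$, and let the size of $\tau$ at $(Q^i,A^i)$ be the resulting
increase of $\sigma(Q^i,A^i)^{1-\gamma}$.

For fixed $Q^i$ and $A^{i-1}$, the counters $\sigma(Q^i,A^i)$ have sum at most $1$
over $A_i$. For $i=1$ this is Kraft's inequality. For $i>1$ it follows by
induction, since the sizes at $(Q^{i-1},A^{i-1})$ have sum
$\sigma(Q^{i-1},A^{i-1})^{1-\gamma}\leq1$. Let $\sigma_i$ be the limit of
$\sigma(Q^i,A^i)$ for the given task. The coding theorem gives
$$
K(A_i|Q^i,A^{i-1},m)\leq-\log\sigma_i+O(1).
$$
By concavity of $x^{1-\gamma}$, step $i$ multiplies the size of a shortest program
for $T$ by at least $(1-\gamma)\sigma_i^{-\gamma}$. Its last size is at most $1$.
Hence
$$
-\gamma\sum_{i\leq n}\log\sigma_i\leq K(T|m)+n\log(m+1),
$$
and the upper bound follows.

For the lower bound we iterate the token strategy by which Bauwens and
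Shen~\cite{BS} sharpened G\'acs' theorem on the complexity of
complexity~\cite{Gacs}. The idea of iterating that theorem is from~\cite{B09}. All
questions are $0$, and the answers are pairs $\la r,x\ra$ with $1\leq r\leq m$ and
$x\in\omega$. For a list $H$ of $i-1$ answers, let $\mu(a|H)=2^{-K(a|Q^i,H,m)}$.
Call $(H,r)$ \emph{good} if
$$
\sum_x\mu(\la r,x\ra|H)\leq1/m.
$$
For every $H$ some $r$ is good, and the pairs that are not good can be enumerated.

Given $(H,r)$, enumerate candidates $(x,r')$, starting with $(0,m)$. Wait for one
of the following two discoveries.
\begin{itemize}
\item If $(H\la r,x\ra,r')$ is found not to be good, go to $(x,r'-1)$.
\item If $m\,\mu(\la r,x\ra|H)>2^{-r'}$ is found, go to $(x+1,m)$.
\end{itemize}
The value $r'=0$ is never reached. For a value of $x$ that is abandoned, the sum of
$2^{-r'}$ over its candidates is less than $2m\,\mu(\la r,x\ra|H)$. For the current
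$x$ it is less than $1$. So if $(H,r)$ is good, the sum over all candidates is at
most $3$. For the other pairs, stop before this sum would exceed $3$. The list is
then always finite. If $(H,r)$ is good, the last candidate satisfies
$$
(H\la r,x\ra,r')\text{ is good},\qquad\mu(\la r,x\ra|H)\leq2^{-r'}/m.
$$

Choose $r_0$ good for the empty list. Let $(x_i,r_i)$ be the last candidate for
$(A^{i-1},r_{i-1})$, and let $A_i=\la r_{i-1},x_i\ra$. Then
$K(A_i|Q^i,A^{i-1},m)\geq r_i+\log m$. Now give weight $1/m$ to each choice of
$r_0$ and weight $2^{-r'}/3$ to each candidate, and multiply the weights along
sequences of $n$ candidates. The coding theorem gives
$$
K(T|m)\leq K(A^n|m)+O(1)\leq\log m+\sum_{i=1}^nr_i+O(n).
$$
Both claims about $T$ follow.
\end{proof}

\begin{corollary}\label{cor:constants}
\begin{enumerate}[(a)]
\item For every $\delta>0$,
$$
\lim_{k\rar\infty}\;\limsup_{n\rar\infty}\;\frac1n
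\max\{D_k(z):z\in2^n,\;K(z)\leq\delta n\}=\varphi(\delta),
$$
$$
\inf_P\;\limsup_{n\rar\infty}\;\frac1n
\max\{L_P(z):z\in2^n,\;K(z)\leq\delta n\}=\varphi(\delta),
$$
where $P$ ranges over the enumerable predictors. The same holds with $\liminf$.
\item For every $k\geq2$,
$$
\log\Big(1+\frac1{\sqrt2}\Big)-\varepsilon_k\leq
\limsup_{n\rar\infty}\,\max_{z\in2^n}\frac{D_k(z)-K(z)}n
\leq\log\Big(1+\frac1{\sqrt2}\Big).
$$
\item For all $n\geq2$, $z\in2^n$ and partitions $S_1,\ldots,S_k$ of
$\{1,\ldots,n\}$,
$$
\sum_{i\leq k}K_{S_i}(z)\leq\pi\sqrt{\frac{2nK(z)}{3\ln2}}+O(k\log n).
$$
If $\pi$ is replaced by a smaller number, this fails for some fixed $k$.
\item $\varphi(\delta)=1$ if and only if $\delta\geq\log(2/\sqrt e)$. Let $k\geq2$.
If $\alpha$ is on-line random for all $k$ parties, then
$\dim\alpha\geq\log(2/\sqrt e)$. Some such $\alpha$ has
$\operatorname{Dim}\alpha\leq\log(2/\sqrt e)+\varepsilon_k$.
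\end{enumerate}
\end{corollary}

\begin{proof}
The function $\varphi$ is non-decreasing and concave, hence continuous for
$\delta>0$. By Lemma~\ref{lem:h}(c), it equals $1$ for $\delta\geq\delta^*$ and is
less than $1$ for $\delta<\delta^*$.

(a) The upper bounds follow from Theorem~\ref{th:upper}, since by continuity the
infimum in \eqref{eq:phi} may be taken over rational $\gamma$. For the lower bounds,
apply Theorem~\ref{th:lower}(a) to a positive rational $\delta'<\min\{\delta,1\}$
and any $k$ with $\delta'+\varepsilon_k<\delta$. Then let $\delta'$ tend to
$\min\{\delta,1\}$.

(b) Use Theorem~\ref{th:upper}(b) with $\varphi(\delta)\leq\delta+h(1)$,
Theorem~\ref{th:lower}(b), and Lemma~\ref{lem:h}(a).

(c) By Lemma~\ref{lem:h}(b),
$\varphi(\delta)\leq\inf_\gamma(\delta/\gamma+\kappa\gamma)=2\sqrt{\kappa\delta}$.
With Theorem~\ref{th:upper}(b) this is the stated inequality. Let
$0<\kappa'<\kappa$, and choose $\gamma_0>0$ such that $h(\gamma)\geq\kappa'\gamma^2$
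for $\gamma\leq\gamma_0$. For $\gamma\geq\gamma_0$ the function $h(\gamma)/\gamma$
is continuous and positive and tends to $1$, so it is bounded away from zero. Hence
$\varphi(\delta)\geq2\sqrt{\kappa'\delta}$ for all small $\delta$. By (a), the
constant cannot be lowered.

(d) If $\alpha$ is on-line random for all parties, then $X(\alpha^n)\geq n-O(1)$.
By \eqref{eq:X} and Theorem~\ref{th:upper}(a),
$K(\alpha^n)\geq(\gamma-h(\gamma))n-O(1)$ for every rational $\gamma>0$. Letting
$\gamma\rar\infty$ gives $\dim\alpha\geq\delta^*$. For the last claim, apply
Theorem~\ref{th:lower}(a) with $\delta=\delta^*$.
\end{proof}

\end{document}
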